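\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Rot}{\operatorname{Rot}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}[1]{\underline{#1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{frontmatter}

\title{Rational Motions of a Spin-Rolling Sphere on a Plane: Exact Planning and Euler's Problem of Rectifiable Spherical Curves}
\author{Claude}
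\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which motions of a rolling sphere can be written with rational functions of time while the no-sliding constraint holds exactly. We treat spin-rolling, pure rolling, and spin-rolling along a straight line. First, the straight-line model is identified with pure rolling on a virtual plane. Next, we prove that in each model every smooth motion on a compact time interval is a limit, with all derivatives, of rational motions. Finitely many way-points can be kept exactly if the angular velocity does not vanish and its direction is non-constant between consecutive way-points. Any two configurations at distance $D$ (on the given line in the third model, with reversals allowed) are joined by one rational motion of degree $O(1+D)$, and linear growth is optimal. Finally, we deduce that rational curves with rational arc length are dense among the regular arcs on the sphere. Euler asked in 1771 whether the sphere carries algebraic curves with algebraic arc length other than the spherical epicycloids.
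\end{abstract}

\begin{keyword}
spin-rolling \sep ball-plate system \sep rational motion \sep Darboux transformation \sep controllability \sep rational arc length
\end{keyword}

\end{frontmatter}

\section{Introduction}

A sphere rolling on a plane is the basic model of a fingertip, a manipulated ball or a spherical robot. In pure rolling its angular velocity is horizontal, while in spin-rolling it may also have a vertical component. Both systems have five states and fewer inputs, so a feasible motion is normally obtained by integrating a differential equation.

In motion design, on the other hand, the preferred trajectories are rational functions of the parameter. They are stored exactly by CAD systems, and they are the input of the factorization method of linkage synthesis \cite{HSS}. Rolling fits badly into this format. A roll along a straight line without spin is already transcendental, since a point of the sphere draws a cycloid. Replacing a feasible motion by a generic rational approximation makes the sphere slide.

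Controllability and planning for the ball-plate system are well understood \cite{LiCanny,MarigoBicchi}, and its shortest motions follow elasticae \cite{Jurdjevic}. Spin-rolling is differentially flat near generic points, by a theorem of Martin and Rouchon \cite{MartinRouchon}; see also Kiss et al.\ \cite{Kiss}. Tafrishi, Svinin and Yamamoto \cite{TSY} described spin-rolling by a Darboux frame and a virtual surface, with inputs in the arc-length domain. They observed that the path on the plane can be held straight while the contact curve on the sphere is varied, and this was developed into a planner in \cite{TSYH}. However, these works do not consider whether the motions can be rational.

For the straight path of \cite{TSY}, rationality leads to a classical problem. The distance covered on the plane is the arc length of the contact curve on the sphere, so this curve and its arc length must both be rational. Johann Bernoulli \cite{Bernoulli} and Euler \cite{Euler} looked for algebraic spherical curves with algebraic arc length. They obtained one family, the spherical epicycloids. Euler opens his memoir by asking whether there are further solutions, or a reason why there are none. The recent survey \cite{PT} describes this same family. Rational curves with rational arc length have been constructed in the plane and in space \cite{Pottmann,FaroukiSakkalis,SchrockerSir}, but those constructions do not impose the condition that the curve lie on a sphere.

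In this paper we show that rational motions are dense in all three models, and that they can pass exactly through way-points of a nondegenerate motion (Theorem~\ref{thm:approx}). The least degree needed to join two configurations grows linearly with their distance (Theorem~\ref{thm:degree}). For the straight path we determine exactly which configurations are reached by a rational motion that only moves forward (Corollary~\ref{cor:straight}), and we find that the solutions of Euler's problem are dense (Corollary~\ref{cor:euler}). We know of no earlier statement of these results.

Our tool is the bicycle, or Darboux, transformation of curves. Its linearization and its relation to rolling and to soliton theory are known; see Foote \cite{Foote} and Bor et al.\ \cite{BLPT}. The transforms of a multiply covered circle are the circletons of Kilian \cite{Kilian}, also studied in \cite{BLPT,CLO}, and the formula for them is simple factor dressing \cite{TerngUhlenbeck}. That explicit solutions of a soliton equation can be dense is a familiar idea \cite{SegalWilson}; for instance, closed finite-gap curves are dense among closed curves \cite{KleinKilian}. The version needed here is proved in full, by a variant of the completeness of squared eigenfunctions \cite{Kaup}.

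Section~2 sets up the model and constructs the rational motions. Section~3 studies controllability by these motions, and Section~4 concludes. The longer derivations are in the appendices.

\section{Kinematic Model and Its Rational Solutions}

In this section we first put the three models in a common form. We then generate rational solutions from a circle and show that they are plentiful.

The radius of the sphere is the unit of length. Let $(e_1,e_2,e_3)$ be a fixed frame with $e_3$ vertical, $Q(t)\in\SO$ the orientation of the sphere, $P(t)$ the contact point on the plane and $\omega$ the angular velocity. Write $[a]b=a\times b$, and let $\Rot(a,\gamma)$ be the rotation by the angle $\gamma$ about the unit vector $a$. Rolling without sliding means
\begin{equation}
\dot Q=[\omega]Q,\qquad \dot P=\omega\times e_3 .
\label{eq:roll}
\end{equation}

\begin{defn}
Let $\Pi\subset\R^3$ be a linear subspace of dimension $2$ or $3$. A \emph{$\Pi$-motion} is a smooth map $(Q,w):[0,1]\to\SO\times\Pi$ with $\dot Q=[\dot w]Q$. We call $w$ its \emph{virtual path}. The motion is \emph{rational} if the entries of $Q$ and $w$ are rational functions of $t$. Its \emph{degree} is the largest degree of a numerator or denominator of these entries, in lowest terms.
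\end{defn}

A $\Pi$-motion solves (\ref{eq:roll}) with $\omega=\dot w$ and $P=w\times e_3+\text{const}$. The choice $\Pi=\R^3$ is spin-rolling, and $\Pi=e_3^\perp$ is pure rolling. The choice $\Pi=e_1^\perp$ gives $\dot P=\omega_2e_1$, which is spin-rolling along a straight line. In this last model the sphere turns as if it were in pure rolling on a virtual vertical plane. The coordinates of the virtual path are the signed distance $w_2$ and the accumulated spin $w_3$.

\begin{rem}\label{rem:frame}
Let $\Pi=e_1^\perp$. The contact curve on the sphere is $c=-Q^Te_3$. With $\tau=Q^Te_1$, equation (\ref{eq:roll}) becomes
\begin{equation}
\dot c=\omega_2\,\tau,\qquad \dot\tau=\omega_3\,c\times\tau-\omega_2\,c .
\end{equation}
These are the equations of the Darboux frame of $c$. Thus \emph{forward} motions, those with $\omega_2>0$, correspond to regular spherical arcs. Up to constants, $w_2$ is the arc length of $c$ and $w_3$ is its total geodesic curvature. The geodesic curvature itself is $k_g=\omega_3/\omega_2$.
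\end{rem}

We now pass to the arc-length domain of the virtual path. Fix $\Pi$, an interval $I=[0,S]$ and an integer $k\ge1$. Let $\cM$ be the set of $C^k$ unit vector fields $T:I\to\Pi$. It is a connected Banach manifold. For $T\in\cM$ and a scale $\mu>0$ define
\begin{equation}
z(s)=\int_0^sT,\qquad F_\mu'=\mu[T]F_\mu,\quad F_\mu(0)=\mathrm{Id},
\end{equation}
where a prime is $d/ds$. Then $(F_\mu,\mu z)$ is a $\Pi$-motion with parameter $s$. Choose orthonormal $a_1,a_2\in\Pi$, put $n=a_1\times a_2$, and let $T^\circ(s)=a_1\cos s+a_2\sin s$.

\begin{exmp}\label{ex:circle}
For $T^\circ$ the virtual path is a circle, and
\[
F_\mu(s)=\Rot(n,s)\Rot(b,ms),\qquad m=\sqrt{1+\mu^2},\quad b=(\mu a_1-n)/m .
\]
If $m\in\mathbb{Q}$, this motion is rational in $\tan(s/2q)$ for a suitable integer $q$. Seen from the sphere, the great circle cut out by the plane of $a_1,a_2$ rolls on a small circle of radius $1/m$. For $\Pi=e_1^\perp$ the contact curve is drawn by a point of this great circle. These curves are the spherical epicycloids of \cite{Bernoulli,Euler}.
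\end{exmp}

For $\lambda>0$ and a unit vector $u\in\Pi$, the bicycle equation \cite{BLPT}
\begin{equation}
v'=\lambda\big(\ip{T}{v}v-T\big),\qquad v(0)=u,
\label{eq:bike}
\end{equation}
defines a unit field $v:I\to\Pi$. The \emph{bicycle transform} of $T$ is
\begin{equation}
B_{\lambda,u}T=2\ip{T}{v}v-T=T+\frac2\lambda\,v' .
\label{eq:B}
\end{equation}
It lies in $\cM$ and depends smoothly on $(T,\lambda,u)$.

\begin{defn}
Let $\Lambda=\{\lambda\in(0,1):\sqrt{1-\lambda^2}\in\mathbb{Q}\}$, a dense subset of $(0,1)$. A \emph{type} is a finite sequence $(\lambda_1,\dots,\lambda_N)$ of distinct elements of $\Lambda$. The fields of this type are
\[
T=B_{\lambda_N,u_N}\cdots B_{\lambda_1,u_1}T^\circ ,
\]
with arbitrary unit vectors $u_j\in\Pi$. The set of fields of all types is denoted by $\cS$.
\end{defn}

The next two propositions describe $\cS$.

\begin{prop}\label{prop:rational}
For each type there are an integer $q>S/\pi$ and a constant $C$ with the following property. If $T$ has this type, $m\ge2$ is an integer and $\mu=\sqrt{m^2-1}$, then the entries of $z$ and $F_\mu$ are rational functions of $\tan(s/2q)$ of degree at most $Cm$.
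\end{prop}

\begin{proof}
For $x\in\R^3$ put $\pa x=\sum x_j\sigma_j$, where $\sigma_j$ are the Pauli matrices, so that $\pa x\,\pa y=\ip xy+i\,\pa{x\times y}$. Consider the linear equation
\begin{equation}
\Psi'=-\frac\eta2\,\pa T\,\Psi,\qquad \eta\in\C .
\label{eq:lin}
\end{equation}
We use three facts.

(i) If $\eta=i\mu$ and $\Psi$ is a fundamental matrix, conjugation by $\Psi(s)\Psi(0)^{-1}$ is the rotation $F_\mu(s)$. This follows from $-\frac{i}{2}(\pa T\,\pa x-\pa x\,\pa T)=\pa{T\times x}$.

(ii) If $\eta=\lambda$ and $\psi\ne0$ is a vector solution, then $v=(\psi^*\sigma_j\psi/\psi^*\psi)_j$ solves the differential equation in (\ref{eq:bike}). Indeed, $(\psi^*\psi)'=-\lambda\psi^*\pa T\psi$ and $(\psi^*\sigma_j\psi)'=-\lambda T_j\psi^*\psi$. Every unit vector occurs as $v(0)$.

(iii) If $\Psi$ solves (\ref{eq:lin}), then $(\lambda-\eta\pa v)\Psi$ solves the same equation for $\tilde T=B_{\lambda,u}T$. Comparing powers of $\eta$, this amounts to $\pa{\tilde T}\,\pa v=\pa v\,\pa T$ and $2v'=\lambda(\tilde T-T)$, which are the two forms of (\ref{eq:B}). Also $\det(\lambda-\eta\pa v)=\lambda^2-\eta^2$.

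For $T^\circ$ a fundamental matrix is
\[
\Psi^\circ=\exp\Big(-\frac{is}2\pa n\Big)\exp\Big(\frac s2\big(i\pa n-\eta\,\pa{a_1}\big)\Big),\qquad \big(i\pa n-\eta\,\pa{a_1}\big)^2=-\nu^2,\quad \nu=\sqrt{1-\eta^2}.
\]
For $\nu\neq0$ its entries are linear combinations of $e^{i(\pm1\pm\nu)s/2}$. Choose $q>S/\pi$ so that $q/2$ and all $q\sqrt{1-\lambda_j^2}/2$ are integers. Then $\Psi^\circ$ is a Laurent polynomial in $e^{is/q}$ for $\eta=\lambda_j$. It is one of degree $O(m)$ for $\eta=i\mu$, where $\nu=m$.

Let $v_j$ be the solution of (\ref{eq:bike}) used in the $j$-th transformation. By (iii),
\begin{equation}
\Psi_j=(\lambda_j-\eta\,\pa{v_j})\cdots(\lambda_1-\eta\,\pa{v_1})\,\Psi^\circ
\label{eq:dress}
\end{equation}
is a fundamental matrix after $j$ steps, provided that $\eta\ne\pm\lambda_1,\dots,\pm\lambda_j$. Since the parameters are distinct, we may take $\eta=\lambda_{j+1}$ and compute $v_{j+1}$ from (ii). Complex conjugation replaces $e^{is/q}$ by its inverse. By induction, every $v_j$ is therefore rational in $e^{is/q}$, of degree bounded independently of $u_1,\dots,u_N$. The same holds for $z$, because $z'=T^\circ+\sum_j 2v_j'/\lambda_j$. Taking $j=N$ and $\eta=i\mu$ in (\ref{eq:dress}) and using (i), we see that $F_\mu$ is rational in $e^{is/q}$ of degree $O(m)$. Finally, $e^{is/q}$ is a M\"obius function of $\tan(s/2q)$.
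\end{proof}

\begin{exmp}
Take $\Pi=e_1^\perp$, $(a_1,a_2)=(e_2,e_3)$, $m=2$, and one transformation with $\lambda=\sqrt3/2$. A solution of (\ref{eq:bike}) is $v=T^\circ(s+\chi)$, where $2\tan(\chi/2)=\sqrt3-\tan(s/4)$. Up to the initial state, the motion is
\[
Q=\Rot(v,2\arctan2)\Rot(e_1,s)\Rot\big(\tfrac12(\sqrt3\,e_2-e_1),2s\big),\qquad w_2=\sqrt3\sin s+4\cos(s+\chi).
\]
The contact curve and its signed arc length $w_2$ are rational in $\tan(s/4)$. The curvature of $z$ is $\sqrt3\sin\chi-1$, so the virtual path is not a circle. Hence this solution of Euler's problem lies outside the family of Example~\ref{ex:circle}.
\end{exmp}

To move inside $\cS$ in small steps, we use transformations in pairs. If $v$ solves the bicycle equation for $T$, then $-v$ solves it for $B_{\lambda,u}T$. Hence $B_{\lambda,-u}$ is the inverse of $B_{\lambda,u}$. For $\lambda\in(0,1)$ and orthonormal $u,\hat u\in\Pi$ put
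\begin{equation}
H_\theta=B_{\lambda,\,-u\cos\theta+\hat u\sin\theta}\,B_{\lambda,u},\qquad H_0=\mathrm{id}.
\label{eq:H}
\end{equation}
We call $\partial_\theta H_\theta T|_{\theta=0}$ an \emph{elementary variation} of $T$. Lemma~\ref{lem:complete} in \ref{app:complete} shows that, at every $T\in\cM$, the elementary variations span a dense subspace of the tangent space.

\begin{prop}\label{prop:dense}
\textup{(a)} $\cS$ is dense in $\cM$.

\textup{(b)} Let $E$ be a $C^1$ map from an open subset of $\cM\times\R^l$, $l\ge0$, to a finite-dimensional manifold, submersive at $(T_*,y_*)$. Arbitrarily close to $(T_*,y_*)$ there is $(T_0,y_0)$ with $T_0\in\cS$ and $E(T_0,y_0)=E(T_*,y_*)$. Moreover, varying the vectors $u_j$ smoothly gives a finite-dimensional family $T_\theta$ of one type such that $(\theta,y)\mapsto E(T_\theta,y)$ is submersive at $(0,y_0)$.
\end{prop}

\begin{proof}
(a) The closure $\overline{\cS}$ is invariant under every $B_{\lambda,u}$ with $\lambda\in(0,1)$, because $\lambda$ can be approximated by elements of $\Lambda$ outside any finite set. It is thus invariant under compositions of the maps (\ref{eq:H}). Consequently, at $T\in\overline{\cS}$, every linear combination of elementary variations is the velocity of a curve in $\overline{\cS}$.

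We show that $\overline{\cS}$ is open. Take a chart centered at one of its points whose image contains the closed unit ball. Let $A$ be the part of $\overline{\cS}$ in this ball, and let $\|y\|<1/3$. Ekeland's variational principle \cite{Ekeland}, applied to the distance from $y$ on the complete metric space $A$, gives $x\in A$ such that $\delta:=\|x-y\|\le\|y\|$ and
\begin{equation}
\|\tilde x-y\|\ge\delta-\tfrac12\|\tilde x-x\|\qquad\text{for all }\tilde x\in A .
\label{eq:ekeland}
\end{equation}
In particular $\|x\|<1$. Suppose that $\delta>0$. By Lemma~\ref{lem:complete}, $A$ contains a curve $\tilde x=x+th+o(t)$ with $\|h-(y-x)\|\le\delta/4$. For small $t>0$ the left side of (\ref{eq:ekeland}) is at most $\delta-\frac34t\delta+o(t)$, while the right side is at least $\delta-\frac58t\delta+o(t)$. This is a contradiction, so $y=x\in A$. Thus $\overline{\cS}$ is nonempty, open and closed, and it equals $\cM$.

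(b) By Lemma~\ref{lem:complete}, there are maps $H^1,\dots,H^r$ of the form (\ref{eq:H}) such that
\[
(\theta,y)\longmapsto E\big(H^r_{\theta_r}\cdots H^1_{\theta_1}T_*,\;y\big)
\]
is submersive at $(0,y_*)$. Regard $T_*$ and the $2r$ values of $\lambda$ in this expression as independent parameters. By the implicit function theorem, after a small change of these parameters the map still takes the value $E(T_*,y_*)$ at a nearby point and is submersive there. By (a), we may replace $T_*$ by a field in $\cS$. We replace the $2r$ values by distinct elements of $\Lambda$ that do not occur in the type of this field. The whole family then has one type, and it remains to shift the origin of $\theta$.
\end{proof}

\section{Controllability by Rational Motions}

We now return to the time domain. The subspace $\Pi$ is fixed and has dimension $2$ or $3$.

\begin{thm}\label{thm:approx}
Let $(Q,w)$ be a $\Pi$-motion, $k\ge1$ and $\varepsilon>0$.

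\textup{(a)} There is a rational $\Pi$-motion within $\varepsilon$ of $(Q,w)$ in the $C^k$ norm.

\textup{(b)} Let $0=t_0<\dots<t_l=1$. Suppose that $\omega=\dot w$ never vanishes and that $\omega/|\omega|$ is non-constant on each $[t_{i-1},t_i]$. Then the rational motion can be chosen to coincide with $(Q,w)$ at $t_0,\dots,t_l$.
\end{thm}

\begin{proof}
We begin with (b). Put $m=2$, $\mu=\sqrt3$, $\rho(t)=\mu^{-1}\int_0^t|\omega|$ and $T(\rho(t))=\omega/|\omega|$. Extend $T$ smoothly to $[0,S]$ with $S>\rho(1)$. Then
\begin{equation}
Q(t)=F_\mu(\rho(t))\,Q(0),\qquad w(t)=w(0)+\mu z(\rho(t)).
\label{eq:time}
\end{equation}
By Lemma~\ref{lem:sub} in \ref{app:endpoint}, the map
\begin{equation}
E(T,s_1,\dots,s_l)=\big(F_\mu(s_i),z(s_i)\big)_{i=1}^l\in(\SO\times\Pi)^l
\label{eq:E}
\end{equation}
is submersive at this $T$ and $s_i=\rho(t_i)$. Proposition~\ref{prop:dense} gives $\hat T\in\cS$ and nodes $\hat s_i$, as close to these as we wish, with the same value of $E$. Choose a smooth $\rho_1$, close to $\rho$ in $C^k$, with $\rho_1(0)=0$ and $\rho_1(t_i)=\hat s_i$.

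Let $q$ be given by Proposition~\ref{prop:rational} for $\hat T$. Approximate $\tan(\rho_1/2q)$ in $C^k$ by a polynomial $p$ with the same values at $t_0,\dots,t_l$. Then $\hat\rho=2q\arctan p$ is close to $\rho$ in $C^k$, so it is increasing and takes values in $[0,S]$. Formula (\ref{eq:time}), with $\hat T,\hat\rho$ in place of $T,\rho$, defines a $\Pi$-motion that is close to $(Q,w)$ and agrees with it at every $t_i$. It is rational in $\tan(\hat\rho/2q)=p(t)$, hence in $t$.

For (a), the set $\omega([0,1])$ has measure zero in $\Pi$, so adding a small constant vector makes $\omega$ nowhere zero. A further small change makes its direction non-constant. Now apply (b) with $l=1$.
\end{proof}

By Remark~\ref{rem:frame}, the case $\Pi=e_1^\perp$ gives the answer to Euler's question.

\begin{cor}\label{cor:euler}
For every $k\ge1$, every smooth regular arc $c:[0,1]\to S^2$ is a $C^k$ limit of regular rational arcs on $S^2$ whose arc length and total geodesic curvature are rational functions of the parameter. If $c$ is not contained in a circle, these arcs can be chosen with the same end points, end tangent directions and length as $c$.
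\end{cor}

It also solves the rational planning problem along a straight path without reversals.

\begin{cor}\label{cor:straight}
Let $Q_0,Q_1\in\SO$ and $D>0$, and let $d$ be the spherical distance between the contact points $-Q_0^Te_3$ and $-Q_1^Te_3$. A forward rational motion along a straight segment of length $D$ takes $Q_0$ to $Q_1$ if and only if $D>d$. In particular, every orientation can be reached in this way if and only if $D>\pi$.
\end{cor}

\begin{proof}
The contact curve has length $D$, so $D\ge d$. If $D=d$, it is a geodesic. Then $\omega_3=0$ and $Q=\Rot(e_2,f)Q_0$, where $f=w_2-w_2(0)$ is a non-constant rational function. But $e^{if}$ has an essential singularity at a pole of $f$ on the Riemann sphere, so $Q$ is not rational.

Let $D>d$. Attach short pieces to the ends of a shortest arc between the contact points. This gives a smooth regular curve of length less than $D$, with end tangents $Q_0^Te_1$ and $Q_1^Te_1$, which contains a geodesic piece. Insert a smooth curl with $j$ turns into that piece. The added length depends continuously on the size of the curl and tends to zero with it, and for a fixed size it is unbounded in $j$. So the total length can be made equal to $D$. The resulting $k_g$ is not constant, and Theorem~\ref{thm:approx}(b) applies. A $C^1$-close motion is still forward.
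\end{proof}

\begin{rem}
The case $D=d$ shows that, when $\Pi$ is a plane, the condition on $\omega/|\omega|$ in Theorem~\ref{thm:approx}(b) cannot simply be dropped. This reflects the rigidity of straight rolling found by Bryant and Hsu \cite{BryantHsu}.
\end{rem}

Next we determine the degree needed for point-to-point planning.

\begin{thm}\label{thm:degree}
There is a constant $C$ such that any two states $(Q_0,w_0),(Q_1,w_1)\in\SO\times\Pi$ are joined by a rational $\Pi$-motion of degree at most $C(1+D)$, where $D=|w_1-w_0|$. Every rational $\Pi$-motion that joins them has degree at least $D/13$.
\end{thm}

\begin{proof}
Suppose that the entries of $Q(t)$ are rational of degree at most $\Delta$. A non-constant entry takes each value in $[-1,1]$ at most $\Delta$ times, so its total variation is at most $2\Delta$. The Frobenius norm of $\dot Q$ is $\sqrt2\,|\omega|$. Hence
\begin{equation}
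\int_0^1|\omega|\,dt\le\frac{18\Delta}{\sqrt2}\le13\Delta ,
\label{eq:length}
\end{equation}
which proves the lower bound.

For the upper bound we may assume that $(Q_0,w_0)=(\mathrm{Id},0)$, since multiplication by a constant matrix at most triples the degree. Fix $m=2$. By Lemma~\ref{lem:reach} in \ref{app:endpoint}, the target equals $(F_\mu(L),\mu z(L))$ for some $L$ and some $T$ that is non-constant on $[0,L]$. By Lemma~\ref{lem:sub} and Proposition~\ref{prop:dense}(b), fields of a single type reach a whole neighborhood of the target, with end parameters $\hat L$ near $L$. With $t=\tan(s/2q)/\tan(\hat L/2q)$, Proposition~\ref{prop:rational} bounds the degree on this neighborhood. By compactness, the degree needed is bounded on every bounded set of targets. For large $D$, the bound $CD$ is Lemma~\ref{lem:far} in \ref{app:far}.
\end{proof}

In each of the three models we may choose $w_1-w_0$ horizontal. Then $D$ is the distance between the two positions of the sphere. Since $|\dot P|\le|\omega|$, the lower bound holds for this distance whatever the accumulated spin.

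The growth of the degree also limits how the system can be made fully actuated. In the sense of flatness \cite{MartinRouchon,Kiss}, this means expressing $(Q,P)$ through a free curve $y(t)$ and finitely many of its derivatives. No rational expression of this kind, of any order, covers an unbounded workspace.

\begin{prop}
Let $\Phi=(Q,P)$ be a map with values in $\SO\times\R^2$ whose entries are real rational functions of $(y,\dot y,\dots,y^{(r)})$, where $y\in\R^l$. Suppose that along every polynomial curve $y(t)$ it satisfies \textup{(\ref{eq:roll})} wherever it is defined. Then $P$ is bounded on the domain of $\Phi$.
\end{prop}

\begin{proof}
Any two points of the domain are the jets at $t=0$ and $t=1$ of a polynomial curve of degree at most $2r+1$. Along this curve, $Q$ and $P$ are rational, of degree at most some $\Delta$ that depends only on $\Phi$. Being bounded, $Q$ has no real poles, and by (\ref{eq:roll}) neither has $P$. Now (\ref{eq:length}) gives $|P(1)-P(0)|\le13\Delta$.
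\end{proof}

\section{Conclusion}

We studied rolling motions of a sphere that are exactly rational. Spin-rolling along a straight line was first identified with pure rolling on a virtual plane. Bicycle transforms of a circle then gave a dense set of rational motions in all three models, and exact planning with a degree of optimal order. For the straight path, the contact curves form a dense set of solutions of Euler's problem. The density argument is not quantitative: it gives neither a value of the constant in Theorem~\ref{thm:degree} nor the degree needed for a given accuracy. These estimates, the approximation of periodic motions by periodic ones, and non-spherical bodies are left open.

\begin{thebibliography}{99}

\bibitem{HSS} G. Heged\"us, J. Schicho, H.-P. Schr\"ocker, Factorization of rational curves in the Study quadric, Mech. Mach. Theory 69 (2013) 142--152.

\bibitem{LiCanny} Z. Li, J. Canny, Motion of two rigid bodies with rolling constraint, IEEE Trans. Robot. Autom. 6 (1990) 62--72.

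\bibitem{MarigoBicchi} A. Marigo, A. Bicchi, Rolling bodies with regular surface: controllability theory and applications, IEEE Trans. Automat. Control 45 (2000) 1586--1599.

\bibitem{Jurdjevic} V. Jurdjevic, The geometry of the plate-ball problem, Arch. Rational Mech. Anal. 124 (1993) 305--328.

\bibitem{MartinRouchon} P. Martin, P. Rouchon, Any (controllable) driftless system with 3 inputs and 5 states is flat, Systems Control Lett. 25 (1995) 167--173.

\bibitem{Kiss} B. Kiss, J. L\'evine, B. Lantos, On motion planning for robotic manipulation with permanent rolling contacts, Int. J. Robot. Res. 21 (2002) 443--461.

\bibitem{TSY} S. A. Tafrishi, M. Svinin, M. Yamamoto, Darboux-frame-based parametrization for a spin-rolling sphere on a plane: a nonlinear transformation of underactuated system to fully-actuated model, arXiv:2102.07923.

\bibitem{TSYH} S. A. Tafrishi, M. Svinin, M. Yamamoto, Y. Hirata, Motion planning of a spin-rolling sphere on a plane, arXiv:2110.12397.

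\bibitem{Bernoulli} Johann Bernoulli, Sur les courbes alg\'ebriques et rectifiables trac\'ees sur une surface sph\'erique, Opera Omnia, vol.~3, no.~CXLIII, Lausanne and Geneva, 1742.

\bibitem{Euler} L. Euler, De curva rectificabili in superficie sphaerica (E408), Novi Comment. Acad. Sci. Petropol. 15 (1771) 195--216.

\bibitem{PT} A. Papadopoulos, V. Turaev, Euler's work on spherical geometry: an overview with comments, arXiv:2511.19531.

\bibitem{Pottmann} H. Pottmann, Rational curves and surfaces with rational offsets, Comput. Aided Geom. Design 12 (1995) 175--192.

\bibitem{FaroukiSakkalis} R. T. Farouki, T. Sakkalis, Construction of rational curves with rational arc lengths by direct integration, Comput. Aided Geom. Design 74 (2019) 101773.

\bibitem{SchrockerSir} H.-P. Schr\"ocker, Z. \v{S}\'{\i}r, Three paths to rational curves with rational arc length, arXiv:2310.08047.

\bibitem{Foote} R. L. Foote, Geometry of the Prytz planimeter, Rep. Math. Phys. 42 (1998) 249--271.

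\bibitem{BLPT} G. Bor, M. Levi, R. Perline, S. Tabachnikov, Tire tracks and integrable curve evolution, arXiv:1705.06314.

\bibitem{Kilian} M. Kilian, Dressing curves, arXiv:1508.00378.

\bibitem{CLO} J. Cho, K. Leschke, Y. Ogata, Periodic discrete Darboux transforms, arXiv:2307.02649.

\bibitem{TerngUhlenbeck} C.-L. Terng, K. Uhlenbeck, B\"acklund transformations and loop group actions, Comm. Pure Appl. Math. 53 (2000) 1--75.

\bibitem{SegalWilson} G. Segal, G. Wilson, Loop groups and equations of KdV type, Publ. Math. IH\'ES 61 (1985) 5--65.

\bibitem{KleinKilian} S. Klein, M. Kilian, On closed finite gap curves in spaceforms II, J. Integrable Syst. 5 (2020).

\bibitem{Kaup} D. J. Kaup, Closure of the squared Zakharov--Shabat eigenstates, J. Math. Anal. Appl. 54 (1976) 849--864.

\bibitem{Ekeland} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324--353.

\bibitem{BryantHsu} R. L. Bryant, L. Hsu, Rigidity of integral curves of rank 2 distributions, Invent. Math. 114 (1993) 435--461.

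\end{thebibliography}

\appendix

\section{Completeness of the Elementary Variations}
\label{app:complete}

In this appendix the scalar and cross products are extended bilinearly to $\C^3$. The Hermitian norm is $|\cdot|$, and $\|\cdot\|$ is the $L^2$ norm on $I$.

\begin{lem}\label{lem:complete}
For every $T\in\cM$, the elementary variations span a dense subspace of $\{h\in C^k(I,\Pi):\ip hT=0\}$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to a linear equation.} Let $v$ and $v_\theta$ be the solutions of the bicycle equation used in the first and second transformations in (\ref{eq:H}). Then $v_0=-v$ and $H_\theta T=T+\frac2\lambda(v+v_\theta)'$. The elementary variation is $2x'/\lambda$, where $x=\partial_\theta v_\theta|_{\theta=0}$ is orthogonal to $v$. Put $y=v\times x$. Linearizing the equation for $v_\theta$ and using (\ref{eq:bike}) gives
\[
x'=\lambda\big(\ip Txv-\ip Tvx\big)=\lambda\,T\times y,\qquad y'=-\lambda\,T\times x .
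\]
Hence $\zeta=x+iy$ satisfies $\zeta(0)=\hat u+i\,u\times\hat u$ and
\begin{equation}
\zeta'=\mu\,T\times\zeta
\label{eq:zeta}
\end{equation}
with $\mu=-i\lambda$. Since $u$ may be replaced by $-u$, these initial values span over $\R$ the space $\C^3$ if $\Pi=\R^3$, and the space $\Pi+i\Pi^\perp$ if $\Pi$ is a plane. In the second case, (\ref{eq:zeta}) preserves both $\Pi+i\Pi^\perp$ and its complement $\Pi^\perp+i\Pi$. In either case, the span of the elementary variations therefore contains $\pr_\Pi\operatorname{Re}(T\times\zeta)$ for every complex solution $\zeta$, where $\pr_\Pi$ is the orthogonal projection.

Let $\cN^j$ be the space of $C^j$ fields $I\to\C^3$ orthogonal to $T$, and let $\cN$ be its $L^2$ analogue. It suffices to show that the fields $T\times\zeta$, for $\lambda\in(0,1)$, span a dense subspace of $\cN^k$. Put $Jg=T\times\int_0^sg$. Then
\[
T\times\zeta=\sum_{j\ge0}\mu^jJ^j\big(T\times\zeta(0)\big)
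\]
is an entire function of $\mu$ with values in $\cN^k$. A continuous functional that vanishes on it for $\mu\in-i(0,1)$ vanishes on all its coefficients. So it suffices to prove that the span $\cW$ of the fields $J^j(T\times\zeta_0)$, with $j\ge0$ and $\zeta_0\in\C^3$, is dense in $\cN^k$.

\emph{Step 2: density in $\cN$.} Let $g_1\in\cN$ annihilate $\cW$, and put $g=g_1\times T$. Then $\int_I\ip g\zeta=0$ for all $\mu\in\C$ and all solutions of (\ref{eq:zeta}). Let $\xi$ solve
\[
\xi'=\mu\,T\times\xi+g,\qquad \xi(0)=0 .
\]
Since $\ip\xi\zeta'=\ip g\zeta$, we get $\xi(S)=0$ for every $\mu$. Next,
\[
\ip{T\times\xi}{\bar\xi}'=(\bar\mu-\mu)|T\times\xi|^2+\ip{T'\times\xi}{\bar\xi}+\ip{T\times\xi}{\bar g}-\ip{T\times\bar\xi}{g}.
\]
The left side integrates to zero, so
\[
2|\operatorname{Im}\mu|\,\|T\times\xi\|^2\le\max|T'|\,\|\xi\|^2+2\|g\|\,\|\xi\| .
\]
Also $\ip\xi T'=\ip\xi{T'}$, which is bounded in modulus by $|T'|\,|T\times\xi|$. Hence $\|\xi\|\le C_1\|T\times\xi\|$, with $C_1$ independent of $\mu$. It follows that $\|\xi\|\le C_2/|\operatorname{Im}\mu|$ when $|\operatorname{Im}\mu|$ is large. In the remaining strip $\xi$ is bounded, because $|\xi|'\le|\operatorname{Im}\mu|\,|\xi|+|g|$. Thus $\mu\mapsto\xi$ is a bounded entire function with values in $L^2$, and it tends to zero along the imaginary axis. By Liouville's theorem $\xi=0$. Hence $g=0$ and $g_1=0$.

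\emph{Step 3: density in $\cN^k$.} The linear map $K(\zeta_0,g)=T\times(\zeta_0+\int_0^sg)$ sends $\C^3\times\cW$ into $\cW$. It is continuous from $\C^3\times\cN$ to $\cN^0$, and from $\C^3\times\cN^j$ to $\cN^{j+1}$ for $0\le j<k$. The latter maps are onto. Indeed, for $h\in\cN^{j+1}$ put
\[
Y=h\times T+T\int_0^s\ip{h\times T}{T'} .
\]
Then $T\times Y=h$ and $\ip{Y'}T=0$, so $h=K(Y(0),Y')$. In particular the image of the first map contains $\cN^1$, which is dense in $\cN^0$. Density of $\cW$ therefore passes from $\cN$ to $\cN^0$, and then successively to $\cN^1,\dots,\cN^k$.
\end{proof}

\section{The End-Point Map}
\label{app:endpoint}

The two lemmas below are versions of standard facts on the ball-plate system \cite{Jurdjevic,BryantHsu}, in the form needed here. The scale $\mu>0$ is fixed.

\begin{lem}\label{lem:sub}
Let $0=s_0<\dots<s_l<S$, and let $T\in\cM$ be non-constant on each $[s_{i-1},s_i]$. Then the map \textup{(\ref{eq:E})} is submersive at $(T,s_1,\dots,s_l)$. It is enough to vary the nodes and to use variations of $T$ supported in the open intervals between them.
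\end{lem}

\begin{proof}
We may replace the components of $E$ by the increments $\big(F_\mu(s_i)F_\mu(s_{i-1})^{-1},\,z(s_i)-z(s_{i-1})\big)$. Identify the tangent spaces of $\SO$ with $\R^3$ by right translation. Let a covector with components $(\xi_i,y_i)\in\R^3\times\Pi$ annihilate the stated variations. Put $M_i(s)=F_\mu(s)F_\mu(s_i)^{-1}\xi_i$, so that $M_i'=\mu T\times M_i$.

A variation $\delta T$ supported in $(s_{i-1},s_i)$ contributes $\int\ip{y_i+\mu M_i}{\delta T}$. Hence, on this interval,
\[
\pr_\Pi(y_i+\mu M_i)=h_iT,\qquad h_i=\ip{y_i+\mu M_i}{T}.
\]
Differentiation gives $h_i'=h_i\ip T{T'}=0$. Varying the nodes gives $h_l=0$ and $h_i=h_{i+1}$ for $i<l$. So all $h_i$ vanish, and $\pr_\Pi M_i=-y_i/\mu$ is constant. If $\Pi$ is a plane, then $0=\pr_\Pi M_i'=\mu\ip{M_i}{n}\,T\times n$, so $M_i\in\Pi$. In both cases $M_i$ is constant, and $T\times M_i=0$. As $T$ is continuous and non-constant, $M_i=0$. Thus $\xi_i=y_i=0$.
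\end{proof}

\begin{lem}\label{lem:reach}
Every $g\in\SO\times\Pi$ equals $(F_\mu(L),\mu z(L))$ for some $L>0$ and some non-constant $C^1$ unit field $T:[0,L]\to\Pi$.
\end{lem}

\begin{proof}
Concatenating fields multiplies their end states in the group $\SO\times\Pi$. Let $g_0$ be the end state of $T^\circ$ on $[0,1]$. By Lemma~\ref{lem:sub}, a neighborhood $U$ of $g_0$ consists of end states of $C^1$ fields that agree with $T^\circ$ near $s=0$.

The elements $([u],u)$, $u\in\Pi$, generate the Lie algebra of the group. By the Chow--Rashevskii theorem, a piecewise constant field reaches $g_0^{-1}g$. Approximate it in $L^1$ by a smooth unit field that can be continued smoothly by $T^\circ$. Its end state $h$ is close to $g_0^{-1}g$, so $gh^{-1}\in U$. Continue it by a field as above with end state $gh^{-1}$.
\end{proof}

\section{Planning over Long Distances}
\label{app:far}

\begin{lem}\label{lem:far}
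There are constants $C,D_0$ such that every $(Q,w)\in\SO\times\Pi$ with $D=|w|\ge D_0$ is reached from $(\mathrm{Id},0)$ by a rational $\Pi$-motion of degree at most $CD$.
\end{lem}

\begin{proof}
If $\Pi=\R^3$, we work in a plane that contains $w$. A rotation of space multiplies degrees by at most $9$, so it is enough to treat one fixed plane $\Pi$, with normal $n$. Since two planes meet, there is a unit vector $u\in\Pi$ with $Qu\in\Pi$. Put $e=w/D$. The set of all such triples $(Q,u,e)$ is compact. It therefore suffices to find $C$ and $D_0$ for the triples near a given one.

\emph{Step 1: the shape of the path.} Let $\kappa=\ip{T'}{n\times T}$. For the given triple consider the five scalar conditions
\begin{equation}
T(0)=u,\qquad z(L)=e,\qquad \kappa(L)=\ip{Qn}{n}\kappa(0),\qquad T(L)=Qu .
\label{eq:shape}
\end{equation}
They hold, for some $L=L_0$, for the unit tangent of any smooth regular plane arc from $0$ to $e$ that has straight ends with directions $u$ and $Qu$. Choose such an arc that is not a segment, and extend $T$ to $[0,L_0+1]$.

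If $\phi$ is the angle of $T$, the differentials of the conditions at fixed $L=L_0$ are
\[
\delta\phi(0),\qquad \int_0^{L_0}\delta\phi\;n\times T\,ds,\qquad \delta\phi'(L_0)-\ip{Qn}{n}\delta\phi'(0),\qquad \delta\phi(L_0).
\]
The three boundary terms are independent. Since $T$ is not constant, the integral takes every value in $\Pi$ for $\delta\phi$ supported in $(0,L_0)$. So the conditions are submersive. Proposition~\ref{prop:dense}(b), after restriction to five parameters, gives a family $T_\theta$ of one type for which $\theta=0\in\R^5$ is a nondegenerate solution of (\ref{eq:shape}) at $L=L_0$. This type is fixed from now on.

\emph{Step 2: an axis carried by the motion.} Put $\varepsilon=1/\mu$, $m=\sqrt{1+\mu^2}$ and $b_\varepsilon=(a_1-\varepsilon n)/\sqrt{1+\varepsilon^2}$. For $T=T_\theta$, let $G_\varepsilon(s)$ be the rotation given by conjugation with
\[
(\varepsilon\lambda_N-i\,\pa{v_N})\cdots(\varepsilon\lambda_1-i\,\pa{v_1})\exp(-is\,\pa n/2).
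\]
Each factor is a nonzero multiple of a unitary matrix, so $G_\varepsilon(s)$ is smooth in $(\varepsilon,\theta,s)$, including at $\varepsilon=0$. By (\ref{eq:dress}), for every $\mu>0$,
\begin{equation}
F_\mu(s)=G_\varepsilon(s)\Rot(b_\varepsilon,ms)\,G_\varepsilon(0)^{-1}.
\label{eq:factor}
\end{equation}
Thus the unit field $X_\varepsilon=G_\varepsilon b_\varepsilon=F_\mu X_\varepsilon(0)$ satisfies $\varepsilon X_\varepsilon'=T\times X_\varepsilon$. The rotation $G_0$ is $\Rot(n,s)$ followed by the half-turns about $v_1,\dots,v_N$, so $X_0=T$ by (\ref{eq:B}). Write $X_\varepsilon=T+\varepsilon Y_\varepsilon$, with $Y_\varepsilon$ smooth in all variables. Letting $\varepsilon\to0$ gives $T'=T\times Y_0$ and $\ip{Y_0}T=0$. Hence $Y_0=-\kappa n$.

\emph{Step 3: matching the axis.} Put $Z=Y_\varepsilon(L)-QY_\varepsilon(0)$, and consider the equations
\begin{equation}
T(0)=u,\qquad z(L)=re,\qquad \ip Zn=0,\qquad \ip{T(L)+\varepsilon Z}{n\times Qu}=0
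\end{equation}
for $\theta$. At $\varepsilon=0$ and $r=1$ they are the conditions (\ref{eq:shape}), written in local coordinates. By the implicit function theorem, they have a solution $\theta$ that depends continuously on $(\varepsilon,r,L)$ near $(0,1,L_0)$ and on the triple near the given one. For this solution,
\[
X_\varepsilon(L)-QX_\varepsilon(0)=T(L)-Qu+\varepsilon Z
\]
is orthogonal to $n$ and to $n\times Qu$. Both $X_\varepsilon(L)$ and $QX_\varepsilon(0)$ are unit vectors close to $Qu$, so they are equal. Therefore
\begin{equation}
G_\varepsilon(L)^{-1}Q\,G_\varepsilon(0)=\Rot(b_\varepsilon,\gamma).
\label{eq:gamma}
\end{equation}
After shrinking the neighborhood, we can take the angle $\gamma$ to be a bounded continuous function of the parameters.

\emph{Step 4: matching the angle.} Given a large $D$, put $m=\lceil D\rceil$, $\mu=\sqrt{m^2-1}$ and $r=D/\mu$. Then $\varepsilon\to0$ and $r\to1$ as $D\to\infty$. Let $L$ run over a fixed small interval around $L_0$. For $D\ge D_0$, the continuous function $mL-\gamma$ changes by more than $2\pi$, so it lies in $2\pi\mathbb{Z}$ for some $L$. For this $L$, equations (\ref{eq:factor}) and (\ref{eq:gamma}) give $F_\mu(L)=Q$, and $\mu z(L)=De=w$. The type does not depend on $D$. By Proposition~\ref{prop:rational}, the motion is rational in $t=\tan(s/2q)/\tan(L/2q)$, of degree $O(m)=O(D)$.
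\end{proof}

\end{document}
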